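\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\depth}{depth}
\def\E{\mathrm{E}}
\def\Pro{\mathrm{P}}
\def\Eh{\widehat{\mathrm{E}}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\g{\mathbf{g}}
\def\w{\mathbf{w}}
\def\wh{\widehat{\mathbf{w}}}
\def\wb{\bar{\mathbf{w}}}
\def\K{\mathcal{K}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\one{\mathbf{1}}
\def\Ot{\widetilde{O}}

\title{$\ell_1$-regression with Arbitrary Distributions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

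\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a conditional median by a linear function when nothing is assumed about moments, densities, the conditioning of the input, or the size of the coefficients. A prediction is scored by how far its conditional quantile level is from $1/2$. We give a polynomial-time estimator whose error is $O(d\eta)+\Ot(\sqrt{d/n}+d^3/n)$ with high probability. Here $d$ is the dimension, $n$ is the sample size, and $\eta$ bounds the error of the best linear function. The bit length of the data enters the bound only through its logarithm. When the median is linear and $n\geq d^5$, this is the minimax rate up to logarithmic factors, whereas empirical risk minimization fails under every weighting computed from the inputs. A simpler version of the method tolerates adversarial outliers and approximates the deepest regression hyperplane in polynomial time. The proof uses a reusable holdout that answers polynomially many adaptive linear queries about the outputs at a polylogarithmic loss in accuracy.
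\end{abstract}

\section{Introduction}
The main reason to fit a linear function with the absolute loss is to estimate the conditional median \citep{KB78}. Let $(\x_1,y_1),\ldots,(\x_n,y_n)$ be independent samples from a distribution $\P$ on $\R^d\times\R$. \citet{ZZ18} showed that a truncated absolute loss attains an $\Ot(\sqrt{d/n})$ excess $\ell_1$-risk when the coefficients are bounded and the data have finite second moments. They left the design of an efficient algorithm open.

A median, however, exists without any moments. It is natural to ask whether it can be learned efficiently under \emph{every} distribution. The excess risk is not suited to this question, since it can be infinite and is dominated by the inputs of largest scale. We measure the defining property of a median directly:
\[
\err(\w\,|\,\x)=\Big(\Pro(y<\x^\top\w\,|\,\x)-\tfrac12\Big)_+ +\Big(\Pro(y>\x^\top\w\,|\,\x)-\tfrac12\Big)_+,\qquad \err(\w)=\E[\err(\w\,|\,\x)].
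\]
We call $\err(\w)$ the \emph{conditional coverage error}. It vanishes exactly when $\x^\top\w$ is a conditional median, and it does not change when each pair $(\x,y)$ is multiplied by a known positive function of $\x$.

Statistically, this target is within reach. For continuous noise and a linear median, the deepest regression of \citet{RH99} has error $O(\sqrt{d/n})$ by a standard VC argument. The known ways to compute it take time exponential in $d$. Empirical risk minimization (ERM) is a linear program, but we show that its worst-case error does not tend to zero, even if the samples are first reweighted by an arbitrary function of the inputs. Good weights must adapt to the scale of the noise at each input. They must therefore be learned from the outputs, and then they can overfit. Using fresh samples for each new scale does not solve the problem, because the number of scales is not bounded in terms of $n$ and $d$.

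Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time estimator with error $O(d\eta)+\Ot(\sqrt{d/n}+d^3/n)$ for arbitrary distributions (Theorem~\ref{thm:main}). The noise may have atoms and gaps, and its scale may vary arbitrarily with the input. To our knowledge, no efficient estimator was known to be even uniformly consistent in this generality.
\item A simpler estimator has error $O(d\eta+d\sqrt{\log n/n})$ when an $\eta$ fraction of the sample is replaced by an adversary (Theorem~\ref{thm:robust}). On any data set with a hyperplane of regression depth $1/2-\eta$ and few exact fits, it finds a hyperplane of depth $1/2-O(d\eta)$ (Theorem~\ref{thm:depth}).
\item We construct a cascade of holdout sets that answers $T$ adaptive linear queries about the outputs, with a loss in accuracy that is polylogarithmic in $T$ (Lemma~\ref{lem:holdout}).
\end{itemize}
We do not reach the minimax rate at every sample size. Our bounds are nontrivial from $n\approx d^2$, and optimal up to logarithms from $n\approx d^5$.

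\section{Related Work}
We review the work on heavy-tailed regression, and then the sources of our techniques.

\subsection{Moment based Approaches}
The truncation of \citet{Cat12} was applied to regression by \citet{AC11}, \citet{BJL15} and \citet{ZZ18}. Median-of-means methods were developed by \citet{HS16} and, for Lipschitz losses, by \citet{CLL20}. Recent work gives sharp rates for heavy-tailed convex optimization \citep{ZW26} and for regression with infinite noise variance \citep{TLSJ26}. \citet{MVZ22} allow arbitrary inputs for the squared loss, but bound the conditional second moment of the output. All of these bounds scale with moments of the data. They control the risk or the parameter error, and neither imply nor follow from a coverage bound.

\subsection{Depth and Reweighting based Approaches}
\citet{Gao20} established minimax guarantees for regression depth under contamination, without an efficient algorithm. \citet{CS26} give efficient algorithms for heteroskedastic regression with well-conditioned sub-Gaussian inputs that are independent of the noise. The closest algorithmic result is that of \citet{DPT21}. They allow arbitrary inputs and assume that $y=\x^\top\w_*$ holds \emph{exactly} with conditional probability bounded above $1/2$. They solve $\ell_1$-regression after placing the inputs in radial isotropic position, using $\Ot(d^3)$ samples for fixed values of the other parameters. Theorem~\ref{thm:lower} shows that weighted ERM with such input-based weights fails for general noise.

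Iterative rescaling is familiar from linear programming and from learning noisy halfspaces \citep{DV08,CKMY20}. For halfspaces, \citet{DKT21} removed the dependence of the sample size on the bit length.

\subsection{Adaptive Data Analysis}
For general statistical queries, the reusable holdout of \citet{DFH15} and the bounds of \citet{BNS16} lose a power of the number of queries. Our holdout uses two ideas from this literature: updating a synthetic estimate only when it is wrong \citep{HR10}, and bounding overfitting by description length \citep{DFH15,BH15}. We chain these devices along a telescoping sum, so that the information released shrinks geometrically from each holdout to the next.

\section{Our Results}
We first describe the reweighting procedure, then state the main guarantee, and finally treat outliers and regression depth. Throughout, $n\ge2$ and $0<\delta<1/2$. The letter $C$ denotes a universal constant that may change between occurrences. We write $r_i(\w)=y_i-\x_i^\top\w$ and $\|\x\|_Q=\sqrt{\x^\top Q\x}$.

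\subsection{Our Formulation}
Call a pair $(\x,y)$ \emph{admissible} if $\x\neq0$ and all entries are rationals of bit length at most $L$. We use two standard facts about rational polyhedra \citep{GLS88}. There are $R\ge1\ge\rho_0>0$, with $\log R$ and $\log(1/\rho_0)$ polynomial in $d$ and $L$, such that the following hold.
\begin{itemize}
\item[(F1)] For every $\w$ there is $\w'\in[-R,R]^d$ with $\sgn(y-\x^\top\w')\in\{0,\sgn(y-\x^\top\w)\}$ for all admissible pairs.
\item[(F2)] For every $\wb$ and every list of admissible pairs, there is $\wh$ with $r_i(\wh)=0$ if $|r_i(\wb)|\le\rho_0\|\x_i\|_1$, and $r_i(\wh)r_i(\wb)\geq0$ otherwise.
\end{itemize}
The first holds because a nonempty rational polyhedron contains a point of polynomial size. For the second, an infeasible system would have a Farkas certificate of polynomial size supported on $d+1$ constraints, and $\wb$ could not satisfy these so nearly. We call $\wh$ a \emph{rounding} of $\wb$. It is found by linear programming.

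Our basic step is the weighted $\ell_1$-regression
\begin{equation}\label{eqn:lp}
\min_{\w\in\K}\ \sum_{i\in I}\Big[\max\{|t_i(\w)|,\theta_i\}-c_i\,t_i(\w)\Big],\qquad t_i(\w)=\frac{r_i(\w)}{\|\x_i\|_Q}.
\end{equation}
The loss is truncated from below, so (\ref{eqn:lp}) is a linear program. The numbers $c_i$ will be used to cancel overfitting. The primal and dual solutions give a minimizer $\wb$ and subgradients $p_i$ of $\max\{|\cdot|,\theta_i\}$ at $t_i(\wb)$ such that
\begin{equation}\label{eqn:opt}
\sum_{i\in I}(p_i-c_i)\big(t_i(\w)-t_i(\wb)\big)\geq0,\quad\forall\w\in\K.
\end{equation}
The matrix $Q$ is chosen using a list of \emph{reference inputs}. Writing $\Eh$ for the average over that list, define the concave function
\[
\Phi(Q)=\Eh\big[\log(\x^\top Q\x)\big]+\frac1d\log\det Q.
\]
Algorithm~\ref{alg:1} alternates between the two problems, with parameters
\[
\theta=\frac1{200\sqrt d},\qquad\lambda=\frac1{20d},\qquad\rho=\frac{\rho_0}{400d}.
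\]
The finite set $\V$ records the remaining uncertainty, in that $\conv(\pm\V)$ contains $\K-\K$. If many residuals are small at the current scale, the uncertainty can be reduced. If few are, the current fit is accurate.

\begin{algorithm}[t]
\caption{Reweighted $\ell_1$-regression}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE nonempty polytope $\K\subseteq[-R,R]^d$, admissible pairs $(\x_i,y_i)_{i\in I}$, corrections $(c_i)_{i\in I}$, reference inputs, $m\geq|I|$, tolerance $\Delta>0$
\STATE Let $\V$ be the standard basis multiplied by $3dR$
\LOOP
\STATE Let $Q$ maximize $\Phi$ over $\conv\{\v\v^\top:\v\in\V\}$, and let $q_i=\|\x_i\|_Q$
\STATE Let $\U=\{\x:\theta\|\x\|_Q>\rho\|\x\|_1\}$ and $\theta_i=\theta\,\one\{\x_i\in\U\}$
\STATE Solve (\ref{eqn:lp}) for $\wb$ and $(p_i)$, and let $a_i=(1-|p_i|)\one\{\x_i\in\U\}$
\STATE \textbf{if} $\frac1m\sum_ia_i\le\Delta/\theta$ \textbf{then return} $(\K,\wb,\U)$
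\STATE Let $\bar a_i=a_i/\sum_ja_j$, and set $\K\leftarrow\{\w\in\K:\sum_i\bar a_i|t_i(\w)|\le2\theta\}$
\STATE Let $A=\Eh[\x\x^\top/\|\x\|_Q^2]+Q^{-1}/d$, \ $H=\sum_i\bar a_i\x_i\x_i^\top/q_i^2$, \ $G=A+H/d$
\STATE Set $\V\leftarrow\big\{G^{-1}A\v/(1-\lambda):\v\in\V\big\}\cup\big\{G^{-1}\x_i/(\sqrt d\,q_i):i\in I\big\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Our main estimator calls Algorithm~\ref{alg:1} in $\lceil\log_2n\rceil$ phases, learns the corrections $c_i$ from holdout sets, and rounds the last output. It is specified in Section~\ref{sec:main}.

\subsection{Theoretical Guarantees}
\begin{ass}\label{ass:1}
The distribution $\P$ is supported on admissible pairs.
\end{ass}
\begin{ass}\label{ass:2}
The learner is given a number $\eta\geq\min_{\w\in\R^d}\err(\w)$.
\end{ass}

\paragraph{Remark 1} Assumption~\ref{ass:1} is the usual input model for polynomial-time algorithms, and $\x\ne0$ is automatic when there is an intercept. Moments, condition numbers and ratios of noise levels can all be as large as $2^{\Omega(L)}$. In Assumption~\ref{ass:2}, one takes $\eta=0$ when the conditional median is linear.

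\begin{thm}\label{thm:main}
Let $\ell=\log(ndL/\delta)$. Under Assumptions~\ref{ass:1} and \ref{ass:2}, a deterministic polynomial-time algorithm returns $\wh\in\R^d$ such that, with probability at least $1-\delta$,
\[
\err(\wh)\le C\left(d\eta+\ell^{7/2}\sqrt{\frac dn}+\ell^5\,\frac{d^3}{n}\right).
\]
\end{thm}

\paragraph{Remark 2} A coverage bound measures each prediction against its own noise level. Suppose that for all $t\ge0$, both $\Pro(y\le\x^\top\w_*+t\,|\,\x)$ and $\Pro(y\ge\x^\top\w_*-t\,|\,\x)$ are at least $\frac12+\min\{t/\sigma(\x),\gamma\}$, where $\sigma$ is an arbitrary unknown positive function. Then
\[
\E\big[\min\{|\x^\top(\wh-\w_*)|/\sigma(\x),\gamma\}\big]\le\err(\wh).
\]

The next theorem shows that the term $\sqrt{d/n}$ is necessary, and that the weights of a weighted ERM must depend on the outputs.
\begin{thm}\label{thm:lower}
In both statements below, the distribution has a linear conditional median and $L=O(\log n)$.
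\begin{enumerate}
\item[(a)] For $n\geq d$ and every estimator, some distribution gives $\E[\err(\wh)]\geq\frac1{32}\sqrt{d/n}$.
\item[(b)] Let $d=2$ and $n\geq8$. Let $\wh$ minimize $\sum_i\omega_i|r_i(\w)|$ over $\R^2$, where the positive weights $\omega_i$ are any fixed functions of $(\x_1,\ldots,\x_n)$. Then some distribution gives $\err(\wh)\geq1/8$ with probability at least $1/24$.
\end{enumerate}
\end{thm}

\paragraph{Remark 3} The factor $Cd$ in front of $\eta$ cannot be replaced by a constant unless $\mathrm{NP}=\mathrm{RP}$. Consider a finite set with labels $h\in\{\pm1\}$, of which a halfspace $\w_*$ mislabels a fraction $p$. Scale $\w_*$ so that $1\le|\x^\top\w_*|\le Y$, where $Y$ is a known bound of polynomial bit length. Let $y$ be $h$ or $Yh$ with equal probability. Then $\err(\w_*)\le p/2$, and every $\w$ mislabels at most a fraction $3p+2\err(\w)$. But for arbitrarily small constant $p$, it is NP-hard to find a halfspace that mislabels at most a third of the set \citep{GR09}.

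\subsection{Outliers and Regression Depth}
The \emph{plain estimator} runs Algorithm~\ref{alg:1} once on the whole sample and rounds $\wb$. It uses $\K=[-R,R]^d$, $c_i=0$ and $m=n$, and the observed inputs serve as reference inputs. Its statistical error is larger by a factor of about $\sqrt d$, but it does not depend on $L$ at all.

\begin{thm}\label{thm:robust}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold. Suppose that an adversary inspects the sample and replaces at most $\eta n$ pairs by admissible pairs. With a suitable $\Delta$, with probability at least $1-\delta$, the plain estimator satisfies
\[
\err(\wh)\le C\left(d\eta+\sqrt{\frac{d\,(d\log n+\log(1/\delta))}{n}}\right).
\]
\end{thm}

The regression depth of $\w$ on a data set is $\depth(\w)=\min_\g\frac1n\#\{i:r_i(\w)\,\x_i^\top\g\geq0\}$, where $\g$ ranges over the vectors with $\x_i^\top\g\ne0$ for all $i$. The following guarantee involves no randomness.

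\begin{thm}\label{thm:depth}
Let $\eta>0$ and a list of $n$ admissible pairs be given. Suppose some $\w_*$ has depth at least $1/2-\eta$ and at most $\eta n$ zero residuals. With $\Delta=6\sqrt d\,\eta$, the plain estimator has depth at least $1/2-Cd\eta$.
\end{thm}
For data in general position, the condition on zero residuals holds whenever $\eta\geq d/n$.

\section{Analysis}
We first prove Theorem~\ref{thm:main} from three lemmas. We then prove the lemmas and the remaining theorems.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
By (F1), the function $\err$ has a minimizer $\w_*\in[-R,R]^d$. Attach to each pair a hidden sign $s\in\{\pm1\}$ with $s(y-\x^\top\w_*)\geq0$. Break ties at random so that $|\E[s\,|\,\x]|$ is as small as possible. Then $|\E[s\,|\,\x]|=2\err(\w_*\,|\,\x)$, and each value of $s$ has conditional probability at most $\frac12+\err(\w_*\,|\,\x)$. Consequently,
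\begin{equation}\label{eqn:sign}
\E\big|\E[s\,|\,\x]\big|\le2\eta,\qquad\err(\w)\le\Pro\big(s(y-\x^\top\w)<0\big)+\eta\quad\forall\w.
\end{equation}
We will use the relative VC inequality \citep{BBL05}. For a class of VC dimension $h$ and a sample of size $m\geq2$, with probability at least $1-\delta$, every set $S$ in the class satisfies
\begin{equation}\label{eqn:vc}
\Pro(S)\le2\widehat\Pro(S)+C\,\frac{h\log m+\log(1/\delta)}m,
\end{equation}
where $\widehat\Pro$ is the empirical measure.

Let $f_{Q,\v}(\x)=\x^\top\v/\|\x\|_Q$. The \emph{tests} of a run of Algorithm~\ref{alg:1} are the functions $f_{Q,\v}$, where $Q$ is computed in line 3 of some iteration and $\v$ belongs to the set $\V$ at that moment. The first lemma says that the algorithm succeeds whenever these few tests are nearly uncorrelated with $s-c$.

\begin{lemma}\label{lem:fit}
On every input, Algorithm~\ref{alg:1} runs in polynomial time and has at most $(|I|+1)\poly(d,L)$ tests. Each test satisfies $\Eh[f_{Q,\v}^2]\le2$ and $\v^\top Q^{-1}\v\le2d$, so that $|f_{Q,\v}|\le\sqrt{2d}$.

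Suppose further that the initial $\K$ contains a point $\w_*$, that $s_i\in\{\pm1\}$ satisfy $s_ir_i(\w_*)\geq0$, and that
\begin{equation}\label{eqn:tests}
\Big|\frac1m\sum_{i\in I}(s_i-c_i)f(\x_i)\Big|\le\Delta\quad\text{for every test }f.
\end{equation}
Then the output has the following properties.
\begin{enumerate}
\item[(a)] Both $\w_*$ and $\wb$ belong to $\K$.
\item[(b)] $|\x^\top(\w-\w_*)|\le\rho_0\|\x\|_1$ for all $\w\in\K$ and $\x\notin\U$.
\item[(c)] $\frac1m\#\{i\in I:\x_i\in\U,\ s_ir_i(\wb)\le0\}\le600\sqrt d\,\Delta$.
\end{enumerate}
\end{lemma}
If $\wh$ is a rounding of $\wb$, then (F2) gives
\begin{equation}\label{eqn:round}
s_ir_i(\wh)<0\ \Longrightarrow\ s_ir_i(\wb)<-\rho_0\|\x_i\|_1.
\end{equation}
By (b), this can happen only for $\x_i\in\U$. Hence (c) also bounds the number of sign errors of $\wh$.

The second lemma is uniform over all possible tests. It loses a power of $d$, so we apply it only to variables of small variance.
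\begin{lemma}\label{lem:unif}
Let $(\x_i,\xi_i)_{i\le m}$ be independent copies of $(\x,\xi)$, where $\x\ne0$, $|\xi|\le2$ and $m\geq2$. Put $\Lambda=d\log m+\log(1/\delta)$. With probability at least $1-\delta$, every $f=f_{Q,\v}$ with $\v^\top Q^{-1}\v\le2d$ satisfies
\[
\Big|\frac1m\sum_i\xi_if(\x_i)-\E[\xi f(\x)]\Big|\le C\sqrt d\left(\sqrt{\frac{\E[\xi^2]\Lambda}m}+\frac\Lambda m\right).
\]
\end{lemma}

The remaining noise is controlled by the third lemma, which involves no dimension.
\begin{lemma}\label{lem:holdout}
Let $T\geq1$ and $M=\lceil\log_2T\rceil+3$, and let $B_1,\ldots,B_M$ be disjoint blocks of $m$ indices each. Let the $z_i\in[-1,1]$ be independent, with unknown means $b_i$. For $f\in\R^{Mm}$, put $\mu_j(f)=\frac1m\sum_{i\in B_j}b_if_i$.

A deterministic analyst, who accesses the $z_i$ only through previous answers, submits at most $T$ vectors $f$. Whatever the answers, each submitted vector satisfies
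\[
\frac1m\sum_if_i^2\le D,\qquad|\mu_{j+1}(f)-\mu_j(f)|\le2\beta\quad(1\le j<M),
\]
where $D$ and $\beta$ are known. Define
\[
\Gamma=\log\frac{16TM^2m}{\delta},\qquad\nu=\sqrt{\frac{8MD\Gamma}m}.
\]
There is a deterministic mechanism, using $\poly(T,m)$ arithmetic operations, that with probability at least $1-\delta$ answers every query within $2M(\beta+\nu)$ of $\mu_M(f)$.
\end{lemma}

\paragraph{Parameters.} Let $T=\poly(n,d,L)$ be $n+1$ times the bound in Lemma~\ref{lem:fit} on the number of tests for $|I|\le n$. Let $M$ be as in Lemma~\ref{lem:holdout}, and set
\[
J=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\frac n{J(M+1)}\Big\rfloor,\qquad D=2(M+1),\qquad\delta'=\frac\delta{J(M+4)}.
\]
We may assume $m\geq2$, since the theorem is trivial otherwise. Define $\Lambda$ and $\nu$ as above, with $\delta'$ in place of $\delta$. For a sufficiently large constant $C_0$, let
\[
\bar\varepsilon=C_0\Big(d\eta+M\sqrt d\,\nu+\frac{M^2d^2\Lambda}m\Big),\qquad\varepsilon_0=1,\qquad\varepsilon_{k+1}=\frac{\varepsilon_k}2+\bar\varepsilon.
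\]
Phase $k=0,\ldots,J-1$ starts from a triple $(\K_k,\wb_k,\U_k)$ that satisfies properties (a) and (b) of Lemma~\ref{lem:fit}, together with
\begin{equation}\label{eqn:ind}
\Pro\big(\x\in\U_k,\ s(y-\x^\top\wb_k)\le0\big)\le\varepsilon_k.
\end{equation}
The initial triple $([-R,R]^d,0,\R^d)$ has these properties. Each phase uses fresh blocks $B_0,\ldots,B_M$ of $m$ samples, and we condition on the earlier phases. All inputs of the phase are reference inputs. Thus every test satisfies $\frac1m\sum_if(\x_i)^2\le D$, where the sum is over all $M+1$ blocks.

\paragraph{Estimating the correlation with the hidden signs.} Write $\E_j$ for the average over $B_j$, and define
\[
z=\sgn(y-\x^\top\wb_k)\one\{\x\in\U_k\},\qquad\tilde s=s\,\one\{\x\in\U_k\},\qquad b(\x)=\E[z\,|\,\x].
\]
The variable $z$ is observable. By (\ref{eqn:ind}) and (\ref{eqn:sign}),
\[
\E[(z-\tilde s)^2]\le4\varepsilon_k,\qquad \E[b^2]\le\E|b|\le2\varepsilon_k+2\eta.
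\]
Apply Lemma~\ref{lem:unif} on each block. Outside an event of probability $(M+1)\delta'$, every possible test satisfies
\begin{equation}\label{eqn:beta}
\big|(\E_0-\E)[(z-\tilde s)f]\big|\le\beta,\qquad\big|\E_j[bf]-\E[zf]\big|\le\beta\quad(1\le j\le M),
\end{equation}
where $\beta=C\sqrt d\,\big(\sqrt{(\varepsilon_k+\eta)\Lambda/m}+\Lambda/m\big)$.

Condition on $B_0$ and on the inputs of $B_1,\ldots,B_M$, which together determine whether (\ref{eqn:beta}) holds. The outputs of $B_1,\ldots,B_M$ will be accessed only through the mechanism of Lemma~\ref{lem:holdout}. Denote its answer to $f$ by $\alpha(f)$, and put $\widehat S(f)=\E_0[zf]-\alpha(f)$. Then
\[
\widehat S(f)-\E_0[\tilde sf]=(\E_0-\E)[(z-\tilde s)f]-\E[\tilde sf]+\big(\E[zf]-\alpha(f)\big).
\]
By (\ref{eqn:sign}), $|\E[\tilde sf]|\le2\sqrt{2d}\,\eta$. Therefore, outside a further event of probability $\delta'$, every submitted test satisfies
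\begin{equation}\label{eqn:S}
\big|\widehat S(f)-\E_0[\tilde sf]\big|\le\Delta_0:=3M(\beta+\nu)+3\sqrt d\,\eta.
\end{equation}

\paragraph{Learning the corrections.} Let $I=\{i\in B_0:\x_i\in\U_k\}$, and start with $c=0$. Run Algorithm~\ref{alg:1} from $\K_k$ with $\Delta=3\Delta_0$, and submit all of its tests. Suppose some test has $|\widehat S(f)-\E_0[cf]|>2\Delta_0$. In that case, add $\pm(\Delta_0/D)f(\x_i)$ to $c_i$ for each $i\in I$, with the sign of this difference, and run Algorithm~\ref{alg:1} again from $\K_k$.

By (\ref{eqn:S}), the quantity $\E_0[(\tilde s-c)f]$ has the same sign as the update, and its magnitude is at least $\Delta_0$. Each update therefore decreases $\E_0[(\tilde s-c)^2]$ by at least $2\Delta_0^2/D-\Delta_0^2/D=\Delta_0^2/D$. Since the initial value is at most one, there are at most $D/\Delta_0^2\le D/\nu^2\le m$ updates. We impose this limit on the algorithm, so it always submits at most $T$ tests.

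In the last run, (\ref{eqn:S}) implies (\ref{eqn:tests}). Let $(\K,\wb,\U)$ be the output of that run, and set
\[
(\K_{k+1},\wb_{k+1},\U_{k+1})=(\K,\wb,\U_k\cap\U).
\]
Properties (a) and (b) persist by Lemma~\ref{lem:fit}, because $\K_{k+1}\subseteq\K_k$. As $Q$ and $\wb$ vary, the events in (\ref{eqn:ind}) for $k+1$ form a class of VC dimension $O(d^2)$. By property (c) and (\ref{eqn:vc}), the probability of the selected event is at most
\[
3600\sqrt d\,\Delta_0+\frac{Cd\Lambda}m\le C\left(Md\sqrt{\frac{(\varepsilon_k+\eta)\Lambda}m}+\frac{Md\Lambda}m+M\sqrt d\,\nu+d\eta\right)\le\frac{\varepsilon_k}2+\bar\varepsilon.
\]
The last step uses the AM--GM inequality. This proves (\ref{eqn:ind}) for $k+1$.

\paragraph{The output.} Let $\wh$ be a rounding of $\wb_J$ on the block $B_0$ of the last phase. By (\ref{eqn:round}) and property (b), its sign errors on that block are among those counted in (c). A final use of (\ref{eqn:vc}) and (\ref{eqn:sign}) gives
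\[
\err(\wh)\le\varepsilon_J+\eta\le\frac1n+2\bar\varepsilon+\eta.
\]
The total failure probability is at most $J(M+4)\delta'=\delta$. The theorem follows from $M,J,\Gamma\le C\ell$, $\Lambda\le Cd\ell$ and $m\geq n/(C\ell^2)$.

\subsection{Proof of Lemma~\ref{lem:fit}}
The gradient of $\Phi$ at $Q$ is $A$. The optimality of $Q$ therefore gives
\begin{equation}\label{eqn:A}
\v^\top A\v\le\tr(AQ)=2,\quad\forall\v\in\V,
\end{equation}
which implies the stated bounds on the tests. Also, $a_i>0$ only if $|t_i(\wb)|\le\theta$. Hence $\wb$ survives line 7, and $\K$ is never empty.

\paragraph{An invariant.} We claim that, on every input,
\begin{equation}\label{eqn:inv}
\K-\K+[-\rho,\rho]^d\subseteq\conv(\pm\V).
\end{equation}
This holds initially. Let $\u$ belong to the left side after line 7. Since $\bar a$ is supported on indices with $\x_i\in\U$, we have
\[
\sum_i\bar a_i\frac{|\x_i^\top\u|}{q_i}\le2\theta+2\theta+\theta=5\theta.
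\]
From $G=A+H/d$, we obtain
\[
\u=(1-\lambda)\frac{G^{-1}A\u}{1-\lambda}+\sum_i\frac{\bar a_i\,\x_i^\top\u}{\sqrt d\,q_i}\cdot\frac{G^{-1}\x_i}{\sqrt d\,q_i}.
\]
The vector $\u$ lies in the old hull. The absolute values of the coefficients in the last sum add up to at most $5\theta/\sqrt d=\lambda/2$. Thus $\u$ lies in the new hull.

\paragraph{Termination.} We have $AG^{-1}A\preceq A$ and $G^{-1}\preceq dQ$. Together with (\ref{eqn:A}), these show that every vector $\v'$ produced in line 9 satisfies
\[
\v'^\top G\v'\le\frac2{(1-\lambda)^2}\le2+\frac1{4d}.
\]
The next maximizer $Q'$ therefore has $\tr(GQ')\le2+1/(4d)$. Moreover, $\det(I_d+HQ)\geq1+\tr(HQ)=2$. Applying $\log t\le t-1$ to scalars and to eigenvalues, we get
\begin{align*}
\Phi(Q')-\Phi(Q)&=\Eh\Big[\log\frac{\x^\top Q'\x}{\x^\top Q\x}\Big]+\frac1d\log\det\big((Q^{-1}+H)Q'\big)-\frac1d\log\det(I_d+HQ)\\
&\le\tr(GQ')-2-\frac{\log2}d\le-\frac{0.4}d.
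\end{align*}
Initially $Q\preceq(3dR)^2I_d$, while (\ref{eqn:A}) and (\ref{eqn:inv}) force $Q\succeq\frac{\rho^2}{2d}I_d$ at all times. So there are $O(d\log(dR/\rho))$ iterations, each of which adds $|I|$ vectors to $\V$.

Finite precision suffices. The lower bound on $Q$ and the upper bound on $\Phi$ keep the logarithms of the eigenvalues of $Q$ polynomially bounded. The ellipsoid method therefore computes $Q$ to any prescribed polynomial number of bits in polynomial time \citep{GLS88}. Round $Q$, $q_i$, $\sqrt d$ and, downward, $\bar a_i$ to a fixed polynomial precision. The bit lengths of $\K$ and $\V$ then grow only additively with the iterations. The rounding errors are absorbed by the gaps between $\lambda/2$ and $\lambda$, and between $\log2-1/4$ and $0.4$. Elsewhere they affect only numerical constants.

\paragraph{Accuracy.} Assume (\ref{eqn:tests}), and suppose inductively that $\w_*\in\K$. Write $t_i=t_i(\wb)$ and $t_i^*=t_i(\w_*)$. We claim that
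\begin{equation}\label{eqn:point}
(s_i-p_i)(t_i^*-t_i)=(1-s_ip_i)(|t_i^*|-s_it_i)\geq a_i|t_i^*|-\theta a_i+\theta\,\one\{s_it_i\le-\theta\}.
\end{equation}
Since $1-s_ip_i\geq a_i$, it suffices to examine the term $-(1-s_ip_i)s_it_i$.
\begin{itemize}
\item If $s_it_i>\theta_i$, then $p_i=s_i$ and the term vanishes.
\item If $0<s_it_i\le\theta_i$, it equals $-a_i|t_i|\geq-\theta a_i$.
\item If $s_it_i\le0$, it is at least $|t_i|$, because $p_it_i\geq0$.
\end{itemize}
This proves (\ref{eqn:point}).

Next, $t_i^*-t_i=\x_i^\top(\wb-\w_*)/q_i$, and $\wb-\w_*\in\conv(\pm\V)$ by (\ref{eqn:inv}). From (\ref{eqn:opt}) and (\ref{eqn:tests}),
\[
\sum_i(s_i-p_i)(t_i^*-t_i)\le\sum_i(s_i-c_i)(t_i^*-t_i)\le m\Delta.
\]
Combining this with (\ref{eqn:point}) gives
\begin{equation}\label{eqn:key}
\sum_ia_i|t_i^*|+\theta\,\#\{i:s_it_i\le-\theta\}\le\theta\sum_ia_i+m\Delta.
\end{equation}
If the algorithm does not stop, the right side is at most $2\theta\sum_ia_i$, so $\w_*$ survives line 7. This proves (a).

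If it stops, (\ref{eqn:key}) shows that at most $2m\Delta/\theta$ indices have $s_it_i\le-\theta$. Every other index counted in (c) has $|t_i|<\theta_i$ and hence $a_i=1$. There are at most $m\Delta/\theta$ of these, which proves (c).

Finally, for $\x\notin\U$ and $\w\in\K$, (\ref{eqn:A}) and (\ref{eqn:inv}) give
\[
|\x^\top(\w-\w_*)|\le\sqrt{2d}\,\|\x\|_Q\le\frac{\sqrt{2d}\,\rho}\theta\|\x\|_1\le\rho_0\|\x\|_1,
\]
which is (b).

\subsection{Proof of Lemma~\ref{lem:unif}}
For $\g\sim N(0,Q)$, we have $\E_\g[\sgn(\x^\top\g)\g]=\sqrt{2/\pi}\,Q\x/\|\x\|_Q$. Hence
\begin{equation}\label{eqn:gauss}
f_{Q,\v}(\x)=\E_\g\big[\psi(\g)\sgn(\x^\top\g)\big],\qquad\psi(\g)=\sqrt{\pi/2}\ \g^\top Q^{-1}\v,\qquad\E_\g|\psi(\g)|\le\sqrt{2d}.
\end{equation}
It thus suffices to bound the empirical process indexed by the functions $\xi\sgn(\x^\top\g)$. There are at most $m^{Cd}$ sign patterns on the sample. By symmetrization and the maximal inequality for finite classes, the expected supremum is at most $C\sqrt{\E[\xi^2]\,d\log m/m}$. By Talagrand's inequality \citep[Chapter 12]{BLM13}, with probability at least $1-\delta$ the supremum is at most twice its expectation plus
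\[
C\left(\sqrt{\frac{\E[\xi^2]\log(1/\delta)}m}+\frac{\log(1/\delta)}m\right).
\]
Multiplying by $\sqrt{2d}$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:holdout}}
Use the inner product $\langle f,h\rangle=\frac1m\sum_if_ih_i$ and its norm, and let $Y_j(f)=\frac1m\sum_{i\in B_j}z_if_i$. The mechanism keeps vectors $h^1,\ldots,h^{M-1}$, initially zero. The vector $h^j$ is used to predict the difference $Y_{j+1}-Y_j$. On a query $f$, for each $j<M$ and as long as
\begin{equation}\label{eqn:flag}
\big|Y_{j+1}(f)-Y_j(f)-\langle h^j,f\rangle\big|>2\beta+\nu,
\end{equation}
the mechanism adds $\pm(\nu/D)f$ to $h^j$, with the sign of the discrepancy. It then answers
\[
[Y_1(f)]+\sum_{j<M}\langle h^j,f\rangle,
\]
where $[\cdot]$ rounds to the nearest multiple of $\nu$. By telescoping, the answer is within $\nu/2+(M-1)(2\beta+\nu)$ of $Y_M(f)$. We will show that $h^{M-1}$ is never updated, so that the last block does not influence the queries.

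\paragraph{Short descriptions.} An \emph{event of level $j\geq1$} is an update of $h^j$. An \emph{event of level $0$} is the computation of $[Y_1(f)]$. An event is specified by its query number, its level, and its sign or rounded value. Since $|Y_1(f)|\le\sqrt D$ and $\nu\geq\sqrt{D/m}$, there are at most $W=4TMm$ possible events. At any moment, let $N_j$ be the number of events of level at least $j$ so far.

Fix $j$, and condition on the blocks $B_1,\ldots,B_{j-1}$. Events of level below $j-1$ can be computed from these blocks and the queries. Therefore the list of events of level at least $j-1$, together with the current query number, determines all the queries so far and the current $h^j$. In particular, when $N_{j-1}=N$, the vector $h^j$ belongs to a set of at most $W^{N+1}$ vectors. This set does not depend on $B_j$ or $B_{j+1}$.

Let $\zeta^j$ equal $z_i-b_i$ on $B_{j+1}$, equal $b_i-z_i$ on $B_j$, and vanish elsewhere. For a fixed $h$, Hoeffding's inequality gives $\Pro(\langle\zeta^j,h\rangle>t\|h\|)\le e^{-mt^2/2}$. Take $t^2=2(N+1)\Gamma/m$, note that $e^{-\Gamma}=\delta/(4WM)$, and sum over $j$, $N$ and the possible vectors. With probability at least $1-\delta/2$, for all $j<M$ and at every moment,
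\begin{equation}\label{eqn:desc}
2\langle\zeta^j,h^j\rangle-\|h^j\|^2\le\frac{2\Gamma(N_{j-1}+1)}m.
\end{equation}

\paragraph{Geometric decay.} When (\ref{eqn:flag}) holds, $\langle\zeta^j-h^j,f\rangle$ has the sign of the discrepancy and magnitude greater than $\nu$. Each update of $h^j$ therefore raises the left side of (\ref{eqn:desc}) by at least $2\nu^2/D-\nu^2/D=\nu^2/D$. By the choice of $\nu$, there are at most $(N_{j-1}+1)/(4M)$ events of level $j$. Summing over the levels from $j$ upward yields
\[
N_j\le\frac{N_{j-1}+1}4,\qquad1\le j<M.
\]
Since $N_0\le T+N_1$, we get $N_1\le T$. The mechanism can therefore be stopped if it exceeds $T$ updates, which bounds its running time. As the $N_j$ are integers, we also have $N_j\le N_{j-1}/2$. Hence $N_{M-1}\le T/2^{M-2}<1$.

\paragraph{The last block.} When $N_{M-1}=0$, the queries coincide with those of the run in which $h^{M-1}$ is held at zero. That run is determined by $B_1,\ldots,B_{M-1}$. By Hoeffding's inequality, all its queries satisfy $|Y_M(f)-\mu_M(f)|\le\nu$, except with probability at most $2Te^{-m\nu^2/(2D)}\le\delta/2$. The total error is at most $\frac32\nu+(M-1)(2\beta+\nu)\le2M(\beta+\nu)$.

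\subsection{Proof of Theorem~\ref{thm:lower}}
(a) Let $\x$ be uniform on the standard basis, let $\kappa\in\{\pm1\}^d$, and put $\gamma=\frac18\sqrt{d/n}$. At the $j$th basis vector, let $y\in\{\pm1\}$ equal $\kappa_j$ with probability $\frac12+\gamma$. Then $\err(\kappa)=0$ and $\err(\w)\geq\frac\gamma d\#\{j:w_j\kappa_j\le0\}$. Flipping one coordinate of $\kappa$ gives a Kullback--Leibler divergence of at most $16\gamma^2n/d=1/4$ between the laws of the samples. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\kappa$, each sign is therefore missed with probability at least $1/4$, and the average error is at least $\gamma/4$.

(b) Let $\x$ be uniform on the four vectors $(1,n^{2k})$, $k=1,\ldots,4$, which we call types. Choose a pair $S$ of types uniformly at random. Let $y=0$ on these types, and let $y$ be uniform on $\{\pm1\}$ on the other two. Then $\err(0)=0$. Every $\w\neq0$ makes a nonzero prediction on a type in $S$, and so has $\err(\w)\geq1/8$.

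With probability at least $1/2$, all four types occur in the sample. For a coordinate $j$, let $Z_j=\max_i\omega_ix_{ij}$. Call a type \emph{heavy for $j$} if one of its samples has $\omega_ix_{ij}>Z_j/n$. If two types were heavy for both coordinates, their second coordinates would differ by a factor less than $n^2$, which is impossible. So at least three types fail to be heavy for some coordinate, and two of them fail for the same $j$. The weights do not depend on $S$, so $S$ is this pair with probability $1/6$.

In that case $\sum_{i:y_i=0}\omega_ix_{ij}<Z_j$, and $Z_j$ is attained by a sample whose output is a random sign. With conditional probability at least $1/2$, we then have $|\sum_i\omega_iy_ix_{ij}|\geq Z_j$. On this event the objective has a negative directional derivative at $0$ along coordinate $j$, so $\wh\ne0$. The overall probability is at least $1/24$ on average over $S$, and hence for some fixed $S$.

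\subsection{Proof of Theorem~\ref{thm:robust}}
Put $\Lambda=d\log n+\log(1/\delta)$. We may assume $d\Lambda\le n$ and $d\eta\le1$, since the claim is trivial otherwise. Although $Q$ has order $d^2$ parameters, the next lemma shows that order $d$ of them suffice to control the noise.

\begin{lemma}\label{lem:self}
Let $\x_1,\ldots,\x_n\neq0$ be fixed, with $n\geq d$. Let the $\xi_i\in[-2,2]$ be independent with mean zero. With probability at least $1-\delta/3$, every $f=f_{Q,\v}$ with $Q\succ0$ satisfies
\[
\Big|\sum_i\xi_if(\x_i)\Big|\le C\Big(\Lambda\sum_if(\x_i)^2\Big)^{1/2}.
\]
\end{lemma}

Define $\w_*$ and the signs $s_i$ of the clean sample as in Section~\ref{sec:main}, and let $b_i=\E[s_i\,|\,\x_i]$. By (\ref{eqn:sign}) and Bernstein's inequality, $\frac1n\sum_i|b_i|\le4\eta+C\Lambda/n$ with probability at least $1-\delta/3$.

Denote the observed inputs by $\x_i'$. Let $s_i'=s_i$ for untouched pairs, and give each replaced pair any sign consistent with $\w_*$. Every test has $|f|\le\sqrt{2d}$ and $\frac1n\sum_if(\x_i')^2\le2$. Hence $\frac1n\sum_if(\x_i)^2\le2+2d\eta\le4$. Lemma~\ref{lem:self}, applied with $\xi_i=s_i-b_i$, gives
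\[
\Big|\frac1n\sum_is_i'f(\x_i')\Big|\le C\sqrt{\frac\Lambda n}+\sqrt{2d}\Big(\frac1n\sum_i|b_i|+2\eta\Big)\le C\Big(\sqrt{\frac\Lambda n}+\sqrt d\,\eta\Big)=:\Delta.
\]
By Lemma~\ref{lem:fit} and (\ref{eqn:round}), at most a fraction $600\sqrt d\,\Delta+\eta$ of the clean sample has $s_ir_i(\wh)<0$. The theorem follows from (\ref{eqn:vc}) and (\ref{eqn:sign}).

\subsection{Proof of Lemma~\ref{lem:self}}
First consider vectors $\phi\in\R^n$ of the form $\phi_i=\x_i^\top\v/\|F^\top\x_i\|_2$, where $F\in\R^{d\times3}$ and no denominator vanishes. By scaling $\v$, it suffices to treat $\|\phi\|_2=1$. Classify such vectors by the signs of the polynomials
\[
\x_i^\top\v\qquad\text{and}\qquad(\x_i^\top\v)^2-(j/n)^2\|F^\top\x_i\|_2^2,\qquad1\le i\le n,\quad0\le j\le n.
\]
These are $n(n+2)$ polynomials of degree at most two in $4d$ variables. By Warren's theorem \citep{War68}, $N\geq k$ such polynomials in $k$ variables have at most $(CN/k)^k$ sign patterns. So there are at most $n^{Cd}$ classes.

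Two vectors in the same class differ by at most $1/n$ in each coordinate, and their values of $\sum_i\xi_i\phi_i$ differ by at most $2$. Apply Hoeffding's inequality to one representative of each class. With probability at least $1-\delta/3$,
\begin{equation}\label{eqn:rank3}
\Big|\sum_i\xi_i\phi_i\Big|\le C\sqrt\Lambda\,\|\phi\|_2\quad\text{for all }\v\text{ and }F.
\end{equation}

Now let the columns of $F$ be independent $N(0,Q)$ vectors. Then $\|F^\top\x_i\|_2/\|\x_i\|_Q$ has the $\chi_3$ distribution, for which $\E[\chi_3^{-1}]=\sqrt{2/\pi}$ and $\E[\chi_3^{-2}]=1$. Thus $\E_F[\phi_i]=\sqrt{2/\pi}\,f(\x_i)$ and $\E_F[\phi_i^2]=f(\x_i)^2$. The lemma follows by averaging (\ref{eqn:rank3}) over $F$ and applying Jensen's inequality.

\subsection{Proof of Theorem~\ref{thm:depth}}
Choose signs with $s_ir_i(\w_*)\geq0$. By (F1), these signs are also consistent with a point of $[-R,R]^d$. For each $\g$ in the definition of depth, at least $(\frac12-2\eta)n$ indices have $s_i\x_i^\top\g>0$. Applying this to $\g$ and $-\g$ gives $|\frac1n\sum_is_i\sgn(\x_i^\top\g)|\le4\eta$.

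By (\ref{eqn:gauss}), condition (\ref{eqn:tests}) holds, since $4\sqrt{2d}\,\eta\le\Delta$. Lemma~\ref{lem:fit} and (\ref{eqn:round}) then show that $s_ir_i(\wh)\geq0$ for all but $3600\,d\eta n$ indices. Hence $\depth(\wh)\geq\frac12-2\eta-3600\,d\eta$.

\section{Conclusion and Future Work}
We have shown that a linear conditional median can be learned in polynomial time without moment, density or design conditions. The conditional coverage error is minimax optimal up to logarithmic factors and an additive term $d^3/n$. The reweighting procedure reduces success to polynomially many linear tests, and the cascade of holdouts checks these tests although they are chosen adaptively.

Two questions remain. The term $d^3/n$ comes from the uniform convergence step, and we do not know whether efficient estimators must pay for it. It also remains to determine how far the factor $d$ in front of $\eta$ can be reduced.

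\end{document}
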